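# Limits of Multiple Disturbance Sets in Lagrangian Approximations for Linear Gaussian Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lagrangian method of Gleason, Vinod, and Oishi underapproximates a stochastic reach set by the convex hull of $M$ robust reach sets, one for each of $M$ bounded disturbance sets. We determine how much is gained by increasing $M$. We consider $n$-dimensional linear systems with i.i.d. nondegenerate Gaussian noise, compact convex input sets, and closed convex target tubes, at a fixed horizon $N$ and a fixed level $\alpha\in(1/2,1)$. Conservativeness is measured by the worst-case factor by which the noise must be amplified before the stochastic reach set fits inside the approximation.

For $M=1$ we find the optimal factor exactly. It is of order $\sqrt n$, and $e^{o(n)}$ sets improve it by only a vanishing fraction. For all $n$ and $M$, the optimal factor is within constants depending on $N$ and $\alpha$ of
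$$\sqrt{\frac{N}{1-e^{-2\ell/n}}},\qquad \ell=\ln\Big(e+\frac{\ln M}{n}\Big).$$
This formula is asymptotically exact as $n,\ell\to\infty$ if $\ell=o(n)$ or $N=1$. Thus doubly exponentially many sets are necessary and sufficient for a factor independent of $n$. The lower bounds allow the sets to depend on the system and the tube. The upper bounds use one collection for all systems and allow arbitrary state feedback.

## 1 Introduction

Stochastic reachability asks from which initial states a controller can keep a noisy system inside a target tube with probability at least $\alpha$. Dynamic programming characterizes this set [3, 4], but its implementation on a grid is limited to a few dimensions. Gleason, Vinod, and Oishi [1, 2] avoid the grid. They choose a bounded set $\mathcal E$ that contains the disturbance with probability $\alpha^{1/N}$ and run the robust recursion of Bertsekas and Rhodes [5] against it. The result is an underapproximation. To tighten it, [1, Sec. 5] repeats the recursion for $M$ different sets and takes the convex hull of the results.

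Constrained zonotopes have since made approximate versions of this recursion practical in up to a hundred dimensions [6, 7], and the method has been applied to precision landing [8]. Its conservativeness in high dimension is therefore of practical concern. For a single confidence region, a loss of order $\sqrt n$ is familiar in robust optimization [9, Ch. 2], [10]. We know of no earlier result that quantifies how the loss depends on $M$.

The closest results come from convex geometry. Barvinok [11] approximates symmetric convex bodies by polytopes with few vertices, at a rate resembling ours up to a logarithmic factor. Huang and Rudelson [12] give obstructions without symmetry. Pisier [13] shows that covering the space of $n$-dimensional norms at constant scale takes doubly exponentially many elements. Sparse approximation of polytopes in Gaussian measure is studied in [14, 15]. These results are static. Our problem requires a probability constraint and an exact containment together, and one disturbance set must serve all states visited under feedback.

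In this paper we give matching lower and upper bounds for linear Gaussian systems with convex constraints and $\alpha>1/2$.

- The ellipsoid of [1, Sec. 6.1] is a worst-case optimal single set, and we compute its factor exactly (Theorem 3).
- A collection of $M$ sets improves on the ellipsoid by at most about $M^{1/n}$. This already holds for a random walk with a ball as its target (Theorem 1).
- For fixed $N$ and $\alpha$, and $1\ll\ell\ll n$, the optimal factor is $(1+o(1))\sqrt{Nn/(2\ell)}$. We also obtain its order for all $n$ and $M$ (Theorem 6).

These are worst-case statements about the underapproximation. We do not treat the overapproximation of [1].

Section 2 defines the problem. Section 3 proves the lower bounds. Section 4 treats one disturbance set, and Section 5 constructs collections that attain the lower bounds. Section 6 evaluates the bounds numerically, and Section 7 concludes.

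## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\mathrm{Co}$ for the convex hull. Sums of sets are Minkowski sums. The support function of $K$ is $h_K(v)=\sup_{w\in K}\langle v,w\rangle$.

The standard Gaussian measure on $\mathbb R^n$ is $\gamma_n$, or simply $\gamma$, and $\Phi$ is the standard normal distribution function. For $q\in(0,1)$, let
$$r_n(q)=\sqrt{F^{-1}_{\chi^2(n)}(q)}$$
be the radius of the centered ball of measure $q$. For fixed $q$, $r_n(q)=\sqrt n+O(1)$.

### 2.1 Gaussian measure and convexity

We use four standard properties.

**(P1)** *Ehrhard's inequality* [16]. For closed convex sets $K,K'$ of positive measure and $t\in(0,1)$,
$$\Phi^{-1}\big(\gamma(tK+(1-t)K')\big)\ge t\,\Phi^{-1}(\gamma(K))+(1-t)\,\Phi^{-1}(\gamma(K')).$$

**(P2)** *Inradius and dilation.* If $K$ is closed and convex and $\gamma(K)\ge\Phi(b)$ with $b>0$, then $b\mathbb B\subseteq K$, and $\gamma(sK)\ge\Phi(sb)$ for $s\ge1$. The first claim holds because every halfspace containing $K$ has measure at least $\Phi(b)$. The second follows from $sK\supseteq K+(s-1)b\mathbb B$ and Gaussian isoperimetry [17, Ch. 1].

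**(P3)** *Translation.* For Borel $S$, $\gamma(S+y)\ge\Phi(\Phi^{-1}(\gamma(S))-|y|)$. This is the Neyman–Pearson lemma for a Gaussian shift.

**(P4)** *Blaschke–Santaló inequality* [18, Ch. 10]. If $K=-K\subset\mathbb R^d$ is a convex body with $\mathrm{vol}(K)\ge\mathrm{vol}(r\mathbb B)$, then $\int h_K^{-d}\,d\sigma\le r^{-d}$. Here $\sigma$ is the uniform probability measure on the unit sphere.

### 2.2 System description

Fix $N\ge1$ and $\alpha\in(1/2,1)$, and put
$$p=\alpha^{1/N},\qquad a=\Phi^{-1}(\alpha),\qquad b=a/\sqrt N .$$
Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U, \tag{1}$$
with target tube $[\mathcal T_0,\dots,\mathcal T_N]$. The following assumption holds throughout.

**Assumption 1.** The set $\mathcal U$ is nonempty, compact, and convex. Each $\mathcal T_k$ is closed and convex. The $w_k$ are i.i.d. with law $\gamma_n$.

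An affine change of state coordinates reduces any nondegenerate Gaussian law to this case. An *instance* $\mathcal I$ is a choice of the matrices, the input set, and the tube.

### 2.3 The stochastic reach set and its underapproximation

Replace $w_k$ in (1) by $\lambda w_k$, where $\lambda\ge1$. The value functions of this amplified system are $V_N=\mathbf 1_{\mathcal T_N}$ and
$$V_k(x)=\mathbf 1_{\mathcal T_k}(x)\max_{u\in\mathcal U}\int V_{k+1}(A_kx+B_ku+\lambda w)\,d\gamma(w). \tag{2}$$
The integral is continuous in $(x,u)$. Hence $V_k$ is upper semicontinuous, and a Borel maximizer $\mu_k:\mathbb R^n\to\mathcal U$ exists [19, Prop. 7.33]. Let
$$\mathcal L(\lambda)=\{x:V_0(x)\ge\alpha\}.$$
The stochastic $\alpha$-level reach set of (1) is $\mathcal L(1)$.

A bounded Borel set $\mathcal E$ is *admissible* if $\gamma(\mathcal E)\ge p$. Its disturbance minimal reach sets are $\mathrm{Reach}^\flat_N(\mathcal E)=\mathcal T_N$ and
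$$\mathrm{Reach}^\flat_k(\mathcal E)=\{x\in\mathcal T_k:\exists u\in\mathcal U,\ A_kx+B_ku+\mathcal E\subseteq\mathrm{Reach}^\flat_{k+1}(\mathcal E)\}.$$
Requiring $\gamma(\mathcal E)=p$, as in [1], changes none of our results, since shrinking $\mathcal E$ enlarges these sets.

For a finite collection $\mathscr E$ of admissible sets, [1, Thm. 8] shows that
$$\mathrm{Reach}^{\flat+}(\mathscr E):=\mathrm{Co}\bigcup_{\mathcal E\in\mathscr E}\mathrm{Reach}^\flat_0(\mathcal E)\subseteq\mathcal L(1).$$

### 2.4 Problem statements

The *conservativeness factor* of $\mathscr E$ on $\mathcal I$ is
$$\lambda(\mathcal I,\mathscr E)=\inf\{\lambda\ge1:\mathcal L(\lambda)\subseteq\mathrm{Reach}^{\flat+}(\mathscr E)\}.$$
A large factor means that the method misses states that would be safe under much stronger noise. Define
$$\underline\Lambda_M=\sup_{\mathcal I}\inf_{|\mathscr E|\le M}\lambda(\mathcal I,\mathscr E),\qquad \overline\Lambda_M=\inf_{|\mathscr E|\le M}\sup_{\mathcal I}\lambda(\mathcal I,\mathscr E),$$
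where $\mathcal I$ ranges over instances of dimension $n$. In $\underline\Lambda_M$ the sets may be tailored to the instance. In $\overline\Lambda_M$ they are chosen without knowledge of it, as in [1, Sec. 6]. Clearly $1\le\underline\Lambda_M\le\overline\Lambda_M$.

**Problem 1.** Bound $\underline\Lambda_M$ from below.

**Problem 2.** Construct collections that give matching upper bounds on $\overline\Lambda_M$.

Throughout, $\ell=\ln(e+(\ln M)/n)$.

## 3 Lower bounds for arbitrary disturbance sets

Both examples in this section have $A_k=I$, $B_k=0$, and $\mathcal T_k=\mathbb R^n$ for $0<k<N$. They rest on the fact that a set of large probability can be narrow in only a small fraction of directions.

**Lemma 1.** Let $K_1,\dots,K_M\subset\mathbb R^d$ be origin-symmetric convex bodies with $\gamma_d(K_i)\ge q$. For every integer $m\ge1$ there are unit vectors $\theta_1,\dots,\theta_m$ such that
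$$\max_{j}h_{K_i}(\theta_j)\ge r_d(q)\,M^{-1/(dm)}\quad\text{for every }i.$$

*Proof.* Put $r=r_d(q)$. Centered balls minimize volume at given Gaussian measure, so $\mathrm{vol}(K_i)\ge\mathrm{vol}(r\mathbb B)$. By (P4) and Markov's inequality, $\sigma(h_{K_i}\le s)\le(s/r)^d$.

Draw the $\theta_j$ independently from $\sigma$. The probability that $\max_jh_{K_i}(\theta_j)\le s$ for some $i$ is at most $M(s/r)^{dm}$. This is less than one for every $0<s<rM^{-1/(dm)}$. Compactness of the sphere gives the endpoint. ∎

### 3.1 A ball as the target

**Theorem 1.** For all $n,M\ge1$,
$$\underline\Lambda_1\ge\frac{\sqrt N\,r_n(p)}{a},\qquad \underline\Lambda_M\ge\frac{\sqrt N\,r_n(2p-1)}{a}\,M^{-1/n}.$$

*Proof.* Put $h=r_n(p)$ for the first bound and $h=r_n(2p-1)M^{-1/n}$ for the second. We claim that every collection of the allowed size has a unit vector $\theta$ with $h_{\mathcal E}(\theta)\ge h$ for all its members.

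For one set, this holds because an admissible set lies in no centered ball of radius less than $r_n(p)$. For $M$ sets, apply Lemma 1 with $m=1$ to the bodies $\overline{\mathrm{Co}}\,\mathcal E\cap(-\overline{\mathrm{Co}}\,\mathcal E)$, which have measure at least $2p-1$.

Take $\mathcal T_0=\mathbb R^n$ and $\mathcal T_N=\rho\mathbb B$. Each $x\in\mathrm{Reach}^\flat_0(\mathcal E)$ satisfies $x+N\mathcal E\subseteq\rho\mathbb B$. Therefore
$$\mathrm{Reach}^{\flat+}(\mathscr E)\subseteq\{x:\langle\theta,x\rangle\le\rho-Nh\}.$$
Let $1\le\lambda_0<\sqrt Nh/a$; if there is no such $\lambda_0$, the bound is trivial. Choose $c$ with $\lambda_0\sqrt Na<c<Nh$. The point $x=(\rho-c)\theta$ then lies outside $\mathrm{Reach}^{\flat+}(\mathscr E)$.

The success probability from $x$ at amplification $\lambda_0$ does not depend on $\theta$. As $\rho\to\infty$, it tends to $\Phi(c/(\lambda_0\sqrt N))>\alpha$. We can thus fix $\rho>c$, independently of $\mathscr E$, so that $x\in\mathcal L(\lambda_0)$. Since $\mathcal T_N$ is convex and contains $x$, also $x\in\mathcal L(\lambda)$ for all $\lambda\le\lambda_0$. Every collection has factor at least $\lambda_0$ on this instance. ∎

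### 3.2 A polyhedral target

The bound of Theorem 1 decays once $M$ is exponential in $n$. To go further, we use an instance in which each of many initial states faces its own list of $m$ constraints. Two state coordinates select the list.

**Theorem 2.** Let $n\ge4$ and $d=n-2$. For all integers $M,m\ge1$,
$$\underline\Lambda_M\ge\frac{\sqrt N\,r_d(p)}{t_m}\,M^{-1/(dm)},\qquad t_m=r_d\Big(\frac{1+\alpha}2\Big)\sqrt{1-\Big(\frac{1-\alpha}{2m}\Big)^{2/(d-1)}}.$$

*Proof.* We first show that for any unit vectors $\theta_1,\dots,\theta_m\in\mathbb R^d$,
$$\gamma_d\{y:\max_j|\langle\theta_j,y\rangle|\le t_m\}\ge\alpha. \tag{3}$$
The variable $1-\langle\theta_j,y/|y|\rangle^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. Hence $|\langle\theta_j,y\rangle|>t|y|$ has probability at most $(1-t^2)^{(d-1)/2}$. A union bound over $j$ and the event $|y|>r_d(\frac{1+\alpha}2)$ gives (3).

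Fix $h<r_d(p)M^{-1/(dm)}$ and $1\le\lambda_0<\sqrt Nh/t_m$. It suffices to find one instance on which every collection has factor at least $\lambda_0$.

*A finite family of directions.* Choose $q<p$ with $h':=r_d(q)M^{-1/(dm)}>h$. Choose $r$ with $\gamma_n(r\mathbb B)\ge1-(p-q)$. Let $\Theta$ be a finite net of the unit sphere of $\mathbb R^d$ with mesh at most $(h'-h)/r$.

For admissible $\mathcal E$, let $F_{\mathcal E}$ be the closed convex hull of the projection of $\mathcal E\cap r\mathbb B$ onto the first $d$ coordinates. Then $\gamma_d(F_{\mathcal E})\ge q$. By (P1), the symmetric body $\frac12(F_{\mathcal E}-F_{\mathcal E})$ also has measure at least $q$. Its support function is $r$-Lipschitz and equals half the width of $F_{\mathcal E}$. Applying Lemma 1 and rounding to $\Theta$ gives the following statement.

(∗) For every collection $\mathscr E$ with $|\mathscr E|\le M$, there is $\vartheta\in\Theta^m$ such that each $F_{\mathcal E}$, $\mathcal E\in\mathscr E$, has width at least $2h$ in some direction $\vartheta_j$.

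*The instance.* Assign distinct unit vectors $e_\vartheta\in\mathbb R^2$ to the tuples $\vartheta\in\Theta^m$. Choose $c$ with $\lambda_0\sqrt Nt_m<c<Nh$. Writing states as $(y,s)\in\mathbb R^d\times\mathbb R^2$, set
$$\mathcal T_0=\{(y,s):|s|\le\rho^2\},$$
$$\mathcal T_N=\{(y,s):\max_j|\langle\vartheta_j,y\rangle|\le c+\rho-\langle e_\vartheta,s\rangle/\rho\ \text{ for all }\vartheta\in\Theta^m\}.$$
Start from $x_\vartheta=(0,\rho^2e_\vartheta)$, fix the noise realization, and let $\rho\to\infty$. At time $N$, the right side of the constraint indexed by $\vartheta$ tends to $c$. The right sides of all other constraints tend to $+\infty$.

By (3), the strict inequality $c>\lambda_0\sqrt Nt_m$, and Fatou's lemma, $x_\vartheta\in\mathcal L(\lambda_0)$ for large $\rho$. Fix $\rho$ so that this holds for all $\vartheta$ and so that $c/N+r/\rho<h$. Since $x_\vartheta\in\mathcal T_N$, convexity gives $x_\vartheta\in\mathcal L(\lambda)$ for all $\lambda\le\lambda_0$.

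*Failure of every collection.* Given $\mathscr E$, take $\vartheta$ from (∗), and suppose $x_\vartheta\in\mathrm{Reach}^{\flat+}(\mathscr E)$. Since $\rho^2e_\vartheta$ is an extreme point of the disc $\{|s|\le\rho^2\}$, some $\mathrm{Reach}^\flat_0(\mathcal E)$ contains a point $(y,\rho^2e_\vartheta)$.

Apply the same disturbance $(y',s')\in\mathcal E\cap r\mathbb B$ at all $N$ steps. This gives
$$|\langle\vartheta_j,y+Ny'\rangle|\le c+Nr/\rho\quad\text{for all }j.$$
So $F_{\mathcal E}$ has width at most $2(c/N+r/\rho)<2h$ in every direction $\vartheta_j$, contradicting (∗). ∎

**Remark 1.** Both theorems remain true if each of the $M$ recursions uses time-varying bounded sets $\mathcal E_0,\dots,\mathcal E_{N-1}$ with $\prod_k\gamma(\mathcal E_k)\ge\alpha$. The set $\frac1N\sum_k\overline{\mathrm{Co}}\,\mathcal E_k$ is admissible by log-concavity of $\gamma$, and it gives the same reach set in both examples.

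## 4 The optimal single disturbance set

We now turn to Problem 2. The value functions are known to be log-concave [4], but we need a stronger property. Call an upper semicontinuous $V:\mathbb R^n\to[0,1]$ *$\Phi$-concave* if the set
$$C_V=\{(x,s):\Phi(s)\le V(x)\}$$
is convex. The next lemma is an application of Ehrhard's symmetrization [16].

**Lemma 2.** Let $V$ be $\Phi$-concave.

(i) For $\lambda>0$, the function $y\mapsto\int V(y+\lambda w)\,d\gamma(w)$ is $\Phi$-concave.

(ii) If $\int V\,d\gamma\ge\Phi(c)$ and $0\le c'<c$, then $\gamma\{V\ge\Phi(c')\}\ge\Phi\big(\sqrt{c^2-c'^2}\big)$.

*Proof.* (i) The integral equals $\gamma_{n+1}\{(w,s):(y+\lambda w,s)\in C_V\}$. These sets are translates of one convex set by vectors linear in $y$, so (P1) applies.

(ii) Consider the planar set
$$C^*=\{(s,t):\Phi(t)\le\gamma\{V\ge\Phi(s)\}\}.$$
It is convex by (P1), applied to the slices of $C_V$. It is closed because $s\mapsto\gamma\{V\ge\Phi(s)\}$ is nonincreasing and left-continuous. By Fubini's theorem, $\gamma_2(C^*)=\int V\,d\gamma\ge\Phi(c)$. By (P2), $C^*$ contains the point $(c',\sqrt{c^2-c'^2})$. ∎

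For a given instance and amplification $\lambda$, define
$$S_k=\{x:V_k(x)\ge\Phi(b\sqrt{N-k})\},\qquad K_k(x)=\{w:A_kx+B_k\mu_k(x)+\lambda w\in S_{k+1}\}.$$

**Proposition 1.** The sets $S_k$ and $K_k(x)$ are closed and convex, $S_k\subseteq\mathcal T_k$, and $S_0=\mathcal L(\lambda)$. For $k<N$ and $x\in S_k$,
$$\gamma(K_k(x))\ge\Phi(b),\qquad b\mathbb B\subseteq K_k(x). \tag{4}$$

*Proof.* The function $V_N$ is $\Phi$-concave. Affine substitution, maximization over the compact convex set $\mathcal U$, and multiplication by $\mathbf 1_{\mathcal T_k}$ preserve this property. They act on $C_V$ by preimage, projection, and intersection with convex sets. By Lemma 2(i) and (2), every $V_k$ is therefore $\Phi$-concave. The first sentence of the proposition follows.

For (4), apply Lemma 2(ii) to $w\mapsto V_{k+1}(A_kx+B_k\mu_k(x)+\lambda w)$ with $c=b\sqrt{N-k}$ and $c'=b\sqrt{N-k-1}$. Then apply (P2). ∎

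**Theorem 3.** For every $n\ge1$,
$$\underline\Lambda_1=\overline\Lambda_1=\frac{\sqrt N\,r_n(\alpha^{1/N})}{\Phi^{-1}(\alpha)}.$$
The ball $r_n(p)\mathbb B$, which is the ellipsoid of [1] in our coordinates, attains this value.

*Proof.* Take $\lambda=r_n(p)/b$. By (4), $r_n(p)\mathbb B\subseteq\lambda K_k(x)$ for all $x\in S_k$. Backward induction gives $S_k\subseteq\mathrm{Reach}^\flat_k(r_n(p)\mathbb B)$, so $\overline\Lambda_1\le r_n(p)/b$. Theorem 1 gives the matching lower bound. ∎

## 5 Attaining the lower bound with multiple disturbance sets

**Theorem 4.** For every $\varepsilon\in(0,1/10]$ there is $C=C(N,\alpha,\varepsilon)$ such that, for all $n$ and $M$ with $\ell\ge C$,
$$\overline\Lambda_M\le\frac1{1-5\varepsilon}\sqrt{\frac{Nn}{2\ell}}+C.$$
Each set in the collection is a ball intersected with halfspaces. The union of the reach sets already attains the bound, without the convex hull.

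The proof is completed in Section 5.3. For each initial state, we cut from a ball the directions in which robust control fails. Section 5.1 bounds the number of cuts that one state can cause. Section 5.2 constructs a controller for which every cut is caused by a set of states of non-negligible probability.

### 5.1 Counting cuts

For $\tau\ge1$, put
$$\delta=\frac{\Phi(b)-1/2}{2},\qquad J=\Big\lfloor\frac1{\Phi(\Phi^{-1}(\delta)-\tau)}\Big\rfloor+1,\qquad D=\frac J\delta .$$
Both $\ln J$ and $\ln D$ equal $\tau^2/2+O(\tau)$.

The next lemma adapts the disjoint-translates proof of the dual Sudakov inequality [17, Sec. 3.3]. Its ordered separation condition is close to the convexified packing of [20].

**Lemma 3.** Let $K$ be a Borel set with $\gamma(K)\ge\Phi(b)$, and let $\kappa\in\mathbb R$. Suppose that the pairs $(v_j,y_j)$, $j=1,\dots,m$, satisfy

- $\gamma(K\cap\{w:\langle v_j,w\rangle>1\})\le1/D$ and $|y_j|\le\tau$;
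- $\langle v_j,y_j\rangle>1+\kappa$, and $\langle v_i,y_j\rangle\le\kappa$ for $i<j$.

Then $m<J$.

*Proof.* Suppose $m\ge J$. The polyhedron $P=\{w:\langle v_j,w\rangle\le1\text{ for all }j\le J\}$ has measure at least $\Phi(b)-J/D=1/2+\delta$. Hence each set $P_j=P\cap\{w:\langle v_j,w\rangle\ge0\}$ has measure at least $\delta$.

On $P_j+y_j$ we have $\langle v_j,\cdot\rangle>1+\kappa$, and $\langle v_i,\cdot\rangle\le1+\kappa$ for $i<j$. These $J$ translates are therefore pairwise disjoint. By (P3), each has measure at least $\Phi(\Phi^{-1}(\delta)-\tau)>1/J$, a contradiction. ∎

### 5.2 A robust controller from the stochastic controller

Fix an instance, an amplification $\lambda$, and $x_0\in S_0$. Let $\xi_0,\dots,\xi_{N-1}$ be i.i.d. with law $\gamma$, and let $\mathcal F_k$ be the $\sigma$-algebra generated by $\xi_0,\dots,\xi_{k-1}$. The optimal closed-loop trajectory is
$$X_0=x_0,\qquad X_{k+1}=A_kX_k+B_k\mu_k(X_k)+\lambda\xi_k .$$
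We will represent states of the robust system as weighted averages of $X_k$. Such averages form the zonoid trimmed regions of [21]. Define
$$\mathcal D_k=\{f\ \ \mathcal F_k\text{-measurable}:\ 0\le f\le D^k\mathbf 1\{X_k\in S_k\},\ \mathbb Ef=1\},$$
$$W_k(f)=\{\mathbb E[g\,\xi_k]:g\in\mathcal D_{k+1},\ \mathbb E[g\mid\mathcal F_k]=f\},\qquad f\in\mathcal D_k.$$
Thus $\lambda W_k(f)$ consists of the disturbances that can be absorbed by updating the weight $f$. The set $W_k(f)$ is convex and compact, being a continuous linear image of a weakly compact convex subset of $L^2$.

For $x\in S_k$ and $v\ne0$, let $Q_k(x,v)$ be the largest $t$ such that
$$\gamma(K_k(x)\cap\{w:\langle v,w\rangle\ge t\})\ge1/D. \tag{5}$$
The left side is continuous and nonincreasing in $t$, and Borel in $x$. At $t=0$ it is at least $2\delta\ge1/D$. Hence $Q_k\ge0$, $Q_k$ is Borel in $x$, and equality holds in (5) at $t=Q_k(x,v)$.

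The weight
$$g=fD\,\mathbf 1\{\xi_k\in K_k(X_k),\ \langle v,\xi_k\rangle\ge Q_k(X_k,v)\}$$
therefore belongs to $\mathcal D_{k+1}$ and satisfies $\mathbb E[g\mid\mathcal F_k]=f$. Consequently $W_k(f)$ is nonempty, and
$$h_{W_k(f)}(v)\ge\mathbb E[fQ_k(X_k,v)]\ge0. \tag{6}$$

We also use the noiseless trajectory $\bar x_0=x_0$, $\bar x_{k+1}=A_k\bar x_k+B_k\mu_k(\bar x_k)$. By (4), $\bar x_k\in S_k$ for all $k$. Put $\bar K_k=K_k(\bar x_k)$ and $\omega=\varepsilon/N$.

**Lemma 4.** Suppose that
$$\mathcal E\subseteq\lambda\big[(1-\varepsilon)W_k(f)+\omega\bar K_k\big]\quad\text{for all }k<N\text{ and }f\in\mathcal D_k. \tag{7}$$
Then $x_0\in\mathrm{Reach}^\flat_0(\mathcal E)$.

*Proof.* Let $Y_k$ be the set of points
$$y=(1-\varepsilon)\mathbb E[fX_k]+k\omega s+(N-k)\omega\bar x_k,\qquad f\in\mathcal D_k,\ s\in S_k.$$
Since $S_k$ is closed and convex, $Y_k\subseteq S_k\subseteq\mathcal T_k$. Also $Y_0=\{x_0\}$. At such a point $y$, apply
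$$u=(1-\varepsilon)\mathbb E[f\mu_k(X_k)]+k\omega\mu_k(s)+(N-k)\omega\mu_k(\bar x_k)\in\mathcal U.$$
By (7), any $w\in\mathcal E$ can be written as $\lambda((1-\varepsilon)\mathbb E[g\xi_k]+\omega w')$, where $g\in\mathcal D_{k+1}$, $\mathbb E[g\mid\mathcal F_k]=f$, and $w'\in\bar K_k$. Put $s^+=A_ks+B_k\mu_k(s)$. Then
$$A_ky+B_ku+w=(1-\varepsilon)\mathbb E[gX_{k+1}]+k\omega s^++\omega(\bar x_{k+1}+\lambda w')+(N-k-1)\omega\bar x_{k+1}.$$
Both $s^+$ and $\bar x_{k+1}+\lambda w'$ lie in the convex set $S_{k+1}$, so this point lies in $Y_{k+1}$. Backward induction gives $Y_k\subseteq\mathrm{Reach}^\flat_k(\mathcal E)$. ∎

### 5.3 Proof of Theorem 4

All implied constants, and the meaning of "large $\ell$", depend only on $N,\alpha,\varepsilon$.

*The collection.* Choose $s_0\ge1$ with $N\Phi(-s_0b)\le(1-p)/3$, and set
$$\tau=(1-\varepsilon)\sqrt{\frac{2\ell}N},\quad R=r_n\Big(1-\frac{1-p}3\Big),\quad \beta=\frac{s_0}\omega+1,\quad m=\Big\lceil\frac{NJD^{N-1}}\varepsilon\Big\rceil .$$
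Let $\mathcal N$ be a maximal $\tau^{-2}$-separated subset of $(\omega b)^{-1}\mathbb B$ containing the origin. A volume comparison gives $|\mathcal N|\le(1+2\tau^2/(\omega b))^n$.

Let $\mathscr E$ consist of all admissible sets of the form
$$R\mathbb B\cap\{w:\langle v'_j,w\rangle\le\beta,\ j=1,\dots,m\},\qquad v'_j\in\mathcal N.$$
This collection does not depend on the instance. Since $\ln m=N\tau^2/2+O(\tau)$,
$$\frac{\ln|\mathscr E|}n\le\exp\big((1-\varepsilon)^2\ell+O(\sqrt\ell)\big)\le e^\ell-e=\frac{\ln M}n$$
for large $\ell$. Thus $|\mathscr E|\le M$.

Put $c_\varepsilon=(1-\varepsilon)^2(1-2\varepsilon)$ and
$$\lambda=\frac R{c_\varepsilon\tau}+\frac\beta\varepsilon .$$
This $\lambda$ obeys the bound in the theorem, because $R=\sqrt n+O(1)$ and $(1-\varepsilon)c_\varepsilon\ge1-5\varepsilon$. Fix any instance and any $x_0\in\mathcal L(\lambda)$. By Lemma 4, it suffices to find a member of $\mathscr E$ satisfying (7).

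*Selecting a member.* The right side of (7) is closed and convex. If (7) fails for a set $\mathcal E$ and some $k,f$, separation gives $z\in\mathcal E$ and $v\ne0$ with
$$(1-\varepsilon)h_{W_k(f)}(v)+\omega h_{\bar K_k}(v)=1,\qquad\langle v,z\rangle>\lambda. \tag{8}$$
The normalization is possible because $h_{W_k(f)}(v)\ge0$ and $h_{\bar K_k}(v)\ge b|v|>0$. These two inequalities and (6) also give
$$h_{\bar K_k}(v)\le\frac1\omega,\qquad|v|\le\frac1{\omega b},\qquad\mathbb E[fQ_k(X_k,v)]\le\frac1{1-\varepsilon}. \tag{9}$$
The following procedure is used only to prove existence.

> **Algorithm 1.** Selection of a disturbance set for $x_0$.
>
> Start with $\mathcal E=R\mathbb B$. For $j=1,2,\dots$, while (7) fails:
>
> 1. Choose $k_j$, $f_j\in\mathcal D_{k_j}$, $z_j\in\mathcal E$, and $v_j$ satisfying (8).
> 2. Choose $v'_j\in\mathcal N$ with $|v'_j-v_j|\le\tau^{-2}$.
> 3. Replace $\mathcal E$ by $\mathcal E\cap\{w:\langle v'_j,w\rangle\le\beta\}$.

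*The algorithm makes at most $m$ cuts.* Take $\ell$ large enough that $\tau\ge1/\varepsilon$. For $i<j$, the point $z_j$ satisfies cut $i$, so
$$\langle v_i,z_j\rangle\le\beta+R\tau^{-2}\le2\varepsilon\lambda .$$
Put $\tilde v_j=(1-\varepsilon)^2v_j$, $y_j=z_j/(c_\varepsilon\lambda)$, and $\kappa=2\varepsilon/(1-2\varepsilon)$. Then
$$|y_j|\le\tau,\qquad\langle\tilde v_j,y_j\rangle>1+\kappa,\qquad\langle\tilde v_i,y_j\rangle\le\kappa\quad(i<j). \tag{10}$$

Fix $k$. For each cut $j$ with $k_j=k$, define the event
$$G_j=\{X_k\in S_k,\ Q_k(X_k,v_j)\le(1-\varepsilon)^{-2}\}.$$
By (9) and Markov's inequality under the weight $f_j$, we have $\mathbb E[f_j\mathbf 1_{G_j}]\ge\varepsilon$. Since $f_j\le D^k$, it follows that $\mathbb P(G_j)\ge\varepsilon D^{-k}$.

On $G_j$, the definition of $Q_k$ gives
$$\gamma(K_k(X_k)\cap\{w:\langle\tilde v_j,w\rangle>1\})\le1/D.$$
The conditions (10) pass to subsequences. Lemma 3, with $K=K_k(X_k)$, therefore shows that every outcome belongs to fewer than $J$ of these events. Summing their probabilities, at most $JD^k/\varepsilon$ cuts have $k_j=k$. Summing over $k<N$ gives at most $m$ cuts.

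*The final set is admissible.* By the first inequality in (9), the final set contains
$$R\mathbb B\ \cap\ \bigcap_{k<N}s_0\bar K_k\ \cap\ \bigcap_j\{w:\langle v'_j-v_j,w\rangle\le1\}.$$
By (4) and (P2), the complement of this intersection has measure at most
$$\frac{1-p}3+N\Phi(-s_0b)+m\,\Phi(-\tau^2).$$
The last term is at most $\exp(O(\tau^2)-\tau^4/2)$, which is below $(1-p)/3$ for large $\ell$. The final set is thus admissible. Padding its list of cuts with zero vectors shows that it belongs to $\mathscr E$, and it satisfies (7). ∎

### 5.4 Very large collections for a one-step horizon

When $\ell$ is proportional to $n$, the additive constant in Theorem 4 is no longer negligible. For $N=1$ a different collection removes it. The rate $I$ below is a Gaussian mutual information, and the argument is in the spirit of channel resolvability [22].

**Theorem 5.** Let $N=1$, $r\in(0,1)$, $\varepsilon>0$, and $I=\frac12\ln\frac1{1-r^2}$. For all sufficiently large $n$, if $\ln\ln M\ge n(I+\varepsilon)$, then $\overline\Lambda_M\le(1+\varepsilon)/r$.

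*Proof.* By Proposition 1, it suffices to construct a collection with the following property. For each closed convex $K$ with $\gamma(K)\ge\alpha$, some member lies in $\frac{1+\varepsilon}rK$.

Choose $a'\in(0,a)$ with $(1+\varepsilon)\sqrt{a^2-a'^2}>a$, and define $c>0$ by $\Phi(a')=1/2+3c$. Put $R=\sqrt n+n^{1/4}$ and $m=\lceil e^{n(I+\varepsilon/2)}\rceil$.

Let $\nu_z$ be the law of $w=rz+\sqrt{1-r^2}\,\xi$, where $\xi\sim\gamma$. At this point $w$,
$$\ln\frac{d\nu_z}{d\gamma}(w)=nI+\frac{r^2}2(|z|^2-|\xi|^2)+r\sqrt{1-r^2}\,\langle z,\xi\rangle .$$
Uniformly for $|z|\le R$, this is at most $n(I+\varepsilon/4)$ with probability $1-o(1)$. Hence, for large $n$, every $|z|\le R$, and every Borel set $S$,
$$\nu_z(S)\ge c\quad\Longrightarrow\quad\gamma(S)\ge\tfrac c2e^{-n(I+\varepsilon/4)}\ge1/m. \tag{11}$$

Let $\mathcal H$ be a finite family of closed halfspaces, together with $\mathbb R^n$, that approximates every halfspace to within less than $m^{-2}$ in the measure of the symmetric difference. We can take $|\mathcal H|=m^{O(n)}$ by rounding the unit normal and the Gaussian measure of each halfspace. Indeed, rotating the normal by an angle $\phi$ changes a halfspace by measure at most $\phi/\pi$.

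For each intersection $P'$ of $m$ members of $\mathcal H$, define
$$F(P')=\{z\in R\mathbb B:\nu_z(P')\ge1/2+2c\}.$$
This set is closed and convex by Lemma 2(i). The collection consists of those sets $(1+\varepsilon)F(P')$ that are admissible. Its size is at most $|\mathcal H|^m\le M$ for large $n$.

Given $K$, start with $P=\mathbb R^n$. While some closed halfspace $H\supseteq K$ has $\gamma(P\setminus H)\ge1/m$, replace $P$ by $P\cap H$. This stops within $m$ steps. Round the halfspaces to $\mathcal H$, obtaining $P'$ with $\gamma(P\triangle P')<1/m$. By (11),
$$|\nu_z(P)-\nu_z(P')|<c\quad\text{for }|z|\le R. \tag{12}$$

Let $z\in F(P')$, so that $\nu_z(P)\ge1/2+c$. If $rz\notin K$, some closed halfspace $H\supseteq K$ has $\nu_z(H)\le1/2$. Then $\nu_z(P\setminus H)\ge c$, and (11) contradicts the stopping rule. Therefore $rF(P')\subseteq K$.

Finally, $z\mapsto\nu_z(P)$ is $\Phi$-concave, with mean $\gamma(P)\ge\Phi(a)$. Lemma 2(ii) and (12) give
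$$\gamma(F(P'))\ge\Phi\big(\sqrt{a^2-a'^2}\big)-\gamma\{|z|>R\}.$$
The last term tends to zero. By (P2) and the choice of $a'$, the set $(1+\varepsilon)F(P')$ is admissible for large $n$, uniformly in $K$. ∎

### 5.5 The optimal conservativeness factor

The next theorem combines the preceding bounds and answers Problems 1 and 2.

**Theorem 6.** Under Assumption 1, fix $N\ge1$ and $\alpha\in(1/2,1)$. Let $\Lambda_M$ denote either $\underline\Lambda_M$ or $\overline\Lambda_M$, and put
$$\Psi=\sqrt{\frac N{1-e^{-2\ell/n}}},\qquad\ell=\ln\Big(e+\frac{\ln M}n\Big).$$

(i) There are $c,C>0$, depending only on $N$ and $\alpha$, such that $c\Psi\le\Lambda_M\le C\Psi$ for all $n,M\ge1$.

(ii) If $n\to\infty$ and $\ln M=o(n)$, then $\Lambda_M\sim\Lambda_1\sim\sqrt{Nn}/\Phi^{-1}(\alpha)$.

(iii) If $\ell\to\infty$ and $\ell=o(n)$, then $\Lambda_M\sim\Psi\sim\sqrt{Nn/(2\ell)}$.

(iv) If $N=1$ and $n,\ell\to\infty$, then $\Lambda_M\sim\Psi$.

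In particular, $\Lambda_M$ stays bounded as $n\to\infty$ if and only if $\ln\ln M=\Omega(n)$.

*Proof.* Part (ii) follows from Theorems 1 and 3.

For the other lower bounds, let $n\ge4$ and take $m=\lceil\ell e^\ell\rceil$ in Theorem 2. Since $\ln M\le ne^\ell$ and $n\le2d$, we have $M^{-1/(dm)}\ge e^{-2/\ell}$. Define $\zeta$ by
$$\frac2{d-1}\ln\frac{2m}{1-\alpha}=\zeta\,\frac{2\ell}n .$$
Then $\zeta\ge1$, $\zeta$ is bounded in terms of $\alpha$, and $\zeta\to1$ as $n,\ell\to\infty$. The inequality $1-e^{-\zeta x}\le\zeta(1-e^{-x})$ gives
$$\underline\Lambda_M\ge\frac{r_d(p)}{r_d((1+\alpha)/2)}\,e^{-2/\ell}\,\zeta^{-1/2}\,\Psi .$$
The coefficient of $\Psi$ is bounded away from zero, and it tends to one as $n,\ell\to\infty$. For $n\le3$, $\Psi$ is bounded and $\underline\Lambda_M\ge1$ suffices.

For the upper bounds, note that $\Psi\ge\max\{1,\sqrt{Nn/(2\ell)}\}$. Part (i) follows from Theorem 4 for large $\ell$, and from Theorem 3 for bounded $\ell$. In (iii) we have $\Psi\to\infty$, so Theorem 4 with arbitrarily small $\varepsilon$ gives the claim.

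For (iv), pass to a subsequence on which $\ell/n\to\varrho\in[0,\infty]$. If $\varrho=0$, use (iii). Otherwise, Theorem 5 applies to every $r<\sqrt{1-e^{-2\varrho}}$ and every sufficiently small $\varepsilon$. ∎

## 6 Examples

The examples in [1] use $N=5$, $\alpha=0.8$, and up to three disturbance sets. Table 1 evaluates Theorems 1 and 3 for these parameters. The entries are worst-case values over instances of each dimension, so a particular instance may have a smaller factor.

| Dimension $n$ | Optimal factor with one set | Lower bound with three sets |
|---|---|---|
| 2 | 6.6 | 3.3 |
| 4 | 8.3 | 5.7 |
| 6 | 9.6 | 7.3 |
| 100 | 29.8 | 28.7 |

*Table 1. Conservativeness factors for $N=5$ and $\alpha=0.8$. Lower bounds are rounded down.*

In two dimensions the bounds leave room for a useful gain from a few sets. At $n=100$, the dimension reached in [7], even $10^6$ sets leave a worst-case factor above $25$.

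After rescaling, the instance behind these lower bounds has the unit ball as its target and noise of small variance. It is observed in [1, 2] that the approximation becomes tight as the variance decreases. That is consistent with Theorem 1. Both the true set and the ellipsoid-based approximation converge to the target, but the ratio of their distances from its boundary tends to the factor in Theorem 3.

## 7 Conclusion

For linear Gaussian systems with convex constraints, at a fixed horizon and a level $\alpha>1/2$, we have determined the order of the worst-case benefit of multiple disturbance sets. Subexponentially many sets are asymptotically no better than one ellipsoid. A factor independent of the dimension requires doubly exponentially many, even when the sets are tailored to the instance.

The leading constant remains open when $\ln M$ is proportional to $n$, and when $N\ge2$ and $\ln\ln M$ is at least proportional to $n$. The target in Theorem 2 depends on $M$ and has very many facets. Our bounds therefore do not rule out large gains from tailored sets on structured classes, such as tubes with few facets.

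## References

[1] J. D. Gleason, A. P. Vinod, and M. M. K. Oishi, "Lagrangian approximations for stochastic reachability of a target tube," arXiv:1810.07118, 2018.

[2] J. D. Gleason, A. P. Vinod, and M. M. K. Oishi, "Underapproximation of reach-avoid sets for discrete-time stochastic systems via Lagrangian methods," *IEEE Conf. Decision and Control*, 2017.

[3] S. Summers and J. Lygeros, "Verification of discrete time stochastic hybrid systems: A stochastic reach-avoid decision problem," *Automatica*, vol. 46, 2010.

[4] A. P. Vinod and M. M. K. Oishi, "Stochastic reachability of a target tube: Theory and computation," arXiv:1810.05217, 2018.

[5] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, 1971.

[6] L. Yang, H. Zhang, J.-B. Jeannin, and N. Ozay, "Efficient backward reachability using the Minkowski difference of constrained zonotopes," arXiv:2207.04272, 2022.

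[7] A. P. Vinod, A. Weiss, and S. Di Cairano, "Projection-free computation of robust controllable sets with constrained zonotopes," arXiv:2403.13730, 2024.

[8] A. G. Kamath, A. P. Vinod, P. Elango, S. Di Cairano, and A. Weiss, "Set-based optimal, robust, and resilient control with applications to autonomous precision landing," arXiv:2512.07043, 2025.

[9] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*. Princeton University Press, 2009.

[10] V. Gupta, "Near-optimal Bayesian ambiguity sets for distributionally robust optimization," *Management Science*, vol. 65, 2019.

[11] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *Int. Math. Res. Notices*, 2014.

[12] H. Huang and M. Rudelson, "Hardness of approximation of centered convex bodies by polytopes," arXiv:2602.23034, 2026.

[13] G. Pisier, "On the metric entropy of the Banach–Mazur compactum," *Mathematika*, vol. 61, 2015.

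[14] A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio, "Sparsifying suprema of Gaussian processes," arXiv:2411.14664, 2024.

[15] S. Nadimpalli, "Optimal sparsification of Gaussian processes," arXiv:2606.19763, 2026.

[16] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[18] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[19] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[20] S. Artstein, V. Milman, S. Szarek, and N. Tomczak-Jaegermann, "On convexified packing and entropy duality," *Geom. Funct. Anal.*, vol. 14, 2004.

[21] G. Koshevoy and K. Mosler, "Zonoid trimming for multivariate distributions," *Ann. Statist.*, vol. 25, 1997.

[22] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, vol. 39, 1993.
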